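# An Additive Bound for Crossing Supermodular Directed Network LPs, and a Ratio below 2 for Crossing Families with Bounded Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study minimum cost covers of a crossing supermodular function $f$ by directed edges. Gabow proved that iterated rounding approximates this problem within a factor 3. The best general factor known is 2.

We show how to find a cover of cost at most $\mathrm{LP}+4\nu f_{\max}c_{\max}$ for every feasible instance, where $\nu$ counts the minimal sides ("cores") of the cuts in the family. When every core has positive requirement, we also bound extreme points from below by a quantity that grows linearly in $\nu$.

Together these results give ratio $2-1/(64M+1)$ for covering an arbitrary crossing family when the nonzero costs lie in $[1,M]$. This includes raising the edge connectivity of a digraph from $k-1$ to $k$, for every $k$. A ratio below 2 also follows for larger requirements, provided all costs lie in $[1,M]$ and every core requires a fixed fraction of $f_{\max}$.

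## 1 Introduction

Many directed network design problems ask for a cheapest set of edges that enters each set $S$ of a crossing family at least $f(S)$ times. The standard approach fixes a root and treats separately the sets that avoid it and the sets that contain it. Each half has an integral LP, so the total cost is at most twice the LP optimum. This paper shows how to avoid paying for both halves in full.

### Previous Work

Melkonian and Tardos [13] carried Jain's iterated rounding [10] over to this problem and obtained ratio 4. Gabow [5] improved the ratio to 3 by showing that every nonzero extreme point has a coordinate of at least $1/3$, and he proved that $1/3$ is best possible. The two-halves algorithm gives ratio 2 [13]. It rests on a theorem of Frank [2] and extends [4, 11].

Laekhanukit, Oveis Gharan and Singh [12] sample the two halves independently from the LP solution. Hershkowitz, Kehne and Ravi [9] show that for strong connectivity this gives ratio $2-\delta$ when all nonzero coordinates are at least $\delta$.

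Two recent results are closest to ours. Neuwohner, Silina and Zlatin [14] go below 2 for directed tree augmentation with bounded cost ratio, where the family is cross-free. Hajiaghayi and Yun [8] achieve $2-\varepsilon$ with $\varepsilon=2^{-3\cdot10^{11}}$ for strongly connected spanning subgraph with arbitrary costs. We know of no earlier constant below 2 for general crossing families, even with unit costs.

### Our Results

Cores and their number $\nu$ are defined in Section 2. Let $f_{\max}$ be the largest requirement and $f_{\rm core}$ the smallest requirement of a core. Running times are polynomial in the standard oracle model, also described there.

* For every feasible instance, with arbitrary $f$, costs and bounds, we find a solution of cost at most $\mathrm{LP}+4\nu f_{\max}c_{\max}$ (Theorem 4.1).
* If $f_{\rm core}\ge1$, every extreme point $x$ with coordinates at most 1 satisfies $\|x\|_2^2\ge\nu f_{\rm core}/16$. Theorem 3.1 gives the version for larger coordinates.
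* If $f_{\rm core}\ge 1$ and all costs lie in $[1,M]$, we achieve ratio $2-1/(64Mf_{\max}/f_{\rm core}+1)$ against the LP (Theorem 5.1).
* If $f\le1$ and all costs lie in $\{0\}\cup[1,M]$, we achieve ratio $2-1/(64M+1)$ against the LP, with no assumption on cores (Corollary 5.2).

So with unit costs, the edge connectivity of a digraph can be raised by one within a factor $2-1/65$ of optimum.

These results do not settle the general problem. We do not obtain a constant below 2 for arbitrary costs or for arbitrary $f$. Nor do we claim to improve the ratio of [14] on trees.

The main new tool is a relaxation of the cut LP that is integral for every crossing supermodular function. Its analysis follows Edmonds and Giles [1] and Schrijver [15], who obtained a network matrix by assuming that no edge crosses nested cuts in the order forward, backward, forward. We weaken the constraints so that no such assumption is needed. The constraints are indexed by nested pairs of sets, as in Frank and Jordán [3], but they count different edges.

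The bound on extreme points adapts the counting of edge ends in [10, 5]. Balancing one algorithm for large $\nu$ against another for small $\nu$ is similar in spirit to the treatment of forest augmentation in [6].

Section 2 defines the problem and its cores. Sections 3 and 4 give the two algorithms, and Section 5 combines them. Section 6 shows that the linear dependence on $\nu$ is right.

### Terminology

The given digraph is $G=(V,E)$. For $x\in\mathbb R^E$ and $A\subseteq E$ we write $x(A)=\sum_{e\in A}x_e$. The total $x$-value of the edges entering $S$ is $\rho_x(S)$; it is submodular when $x\ge0$.

Sets $S,T\subseteq V$ *cross* if $S\cap T$, $S-T$, $T-S$ and $V-(S\cup T)$ are all nonempty. A family is *cross-free* if no two of its sets cross, and *laminar* if any two are nested or disjoint. A laminar family on $\nu$ points has at most $2\nu-1$ nonempty sets.

## 2 Directed Cut Problems and Their Cores

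Let $\mathcal C$ be a family of nonempty proper subsets of $V$, called *members*, and let $f:\mathcal C\to\mathbb Z$. We assume that whenever members $S,T$ cross, $S\cap T$ and $S\cup T$ are members and
$$f(S)+f(T)\le f(S\cap T)+f(S\cup T).$$
Both conclusions are trivial for nested sets. So they hold whenever $S\cap T\ne\emptyset$ and $S\cup T\ne V$.

Given costs $c\ge0$ and integral bounds $0\le l\le u$, we seek a cheapest integral solution of
$$(LP)\qquad \min\{\,c\cdot x:\ \rho_x(S)\ge f(S)\ \ (S\in\mathcal C),\quad l\le x\le u\,\}.$$
We assume this program is feasible and write $\mathrm{LP}$ for its value. We also assume $f_{\max}\ge1$, since otherwise $l$ is optimal. Replacing $u_e$ by $\min\{u_e,\max\{l_e,f_{\max}\}\}$ changes neither the fractional nor the integral optimum, so we take $u$ to be finite.

For vertices $a,b$, the members that contain $b$ and avoid $a$ are closed under union and intersection. As usual [7], each such ring family is given by its smallest set, its largest set and its preorder, and $f$ is given by an oracle. Submodular minimization and the ellipsoid method then find optimal extreme points in polynomial time.

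Fix any root $r\in V$. Let $\mathcal C_0$ consist of the members avoiding $r$, and $\mathcal C_1$ of those containing $r$.

**Lemma 2.1** (Frank [2]). *Let $g$ be an integral crossing supermodular function on $\mathcal C$, and let $0\le l'\le u'$ be integral. For $i=0,1$, all extreme points of*
$$\{z:\ \rho_z(S)\ge g(S)\ \ (S\in\mathcal C_i),\quad l'\le z\le u'\}$$
*are integral.*

For $i=0$ this is Frank's theorem on intersecting supermodular functions. The case $i=1$ follows by reversing the edges and complementing the sets.

Put $\mathcal I=\mathcal C_0$ and $\mathcal O=\{V-S:S\in\mathcal C_1\}$. A *core* is an inclusion-minimal set of $\mathcal I\cup\mathcal O$, and $\nu$ is the number of cores. For a core $C$, at least one of $C$ and $V-C$ is a member. The *requirement* of $C$ is the larger value of $f$ on these members. We write $f_{\rm core}$ for the smallest requirement of a core.

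For example, if $f\equiv k$ on an arbitrary crossing family, then $f_{\rm core}=f_{\max}$. On the other hand, raising the connectivity of a given digraph by two or more can produce cores with nonpositive requirement.

**Lemma 2.2.** *If a core $C$ meets a set $X\in\mathcal I\cup\mathcal O$, then $C\subseteq X$. In particular the cores are disjoint.*

**Proof:** Suppose $C\not\subseteq X$. Minimality gives $X\not\subseteq C$. Both sets avoid $r$, so they cross, and they still cross after either is complemented. If they lie in the same family $\mathcal I$ or $\mathcal O$, that family contains $C\cap X$. Otherwise the family containing $C$ contains $C-X$. Either outcome contradicts minimality. □

Let $W$ consist of $r$ and one vertex from each core. The cores, and hence $W$, can be read off from the smallest and largest sets of the ring families. The *trace* of a set $S$ is $t(S)=S\cap W$.

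The side of a member that avoids $r$ contains a core. Hence **the trace of a member is neither empty nor $W$**.

**Lemma 2.3.** *Let $S$ and $T$ be members.*

(i) *If $t(S)\cap t(T)=\emptyset$ and $t(S)\cup t(T)\ne W$, then $S\cap T=\emptyset$.*

(ii) *If $t(S)\cup t(T)=W$ and $S\cap T\neq\emptyset$, then $S\cup T=V$.*

**Proof:** If either statement fails, then $S\cap T\ne\emptyset$ and $S\cup T\ne V$, so both sets are members. But in (i) the first has empty trace, and in (ii) the second has trace $W$. □

## 3 Extreme Points with Many Cores

For $s\ge0$ define $\gamma(s)=\lfloor s\rfloor+(s-\lfloor s\rfloor)^2$. Thus $\gamma(s)=s^2$ on $[0,1]$.

**Theorem 3.1.** *If $f_{\rm core}\ge1$, every extreme point $x$ of (LP) satisfies*
$$\sum_{e\in E}\gamma(x_e)\ge \nu f_{\rm core}/16 .$$
*If moreover every cost is at least 1, a solution of cost at most $2\,\mathrm{LP}-\nu f_{\rm core}/16$ can be found in polynomial time.*

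Fix an extreme point $x$, and let $F$ be the set of edges with nonintegral value. We start from the usual description of $x$.

**Lemma 3.2** ([13]; see [5, Lemma 3.2]). *There is a cross-free family of members such that $x$ is the unique solution of the equations $\rho_x(S)=f(S)$ for this family, together with the bounds that $x$ meets with equality.*

**Lemma 3.3.** *Fewer than $8\nu$ ends of edges of $F$ lie in cores.*

**Proof:** No edge of $F$ is at a bound, so the columns of $F$ in the cut equations of Lemma 3.2 are linearly independent. Choose $|F|$ of these equations whose rows, restricted to $F$, are independent. Each restricted row has an integral inner product with $x$.

Represent each chosen member by its side avoiding $r$, and label that side with its type, $\mathcal I$ or $\mathcal O$. The sides form a laminar family. Group them by type and trace. There are at most $2(2\nu-1)$ groups, and each group is a chain, because its sets share a vertex of $W$.

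Call two consecutive sets $X\subset X'$ of a group a *step*. There are at least $|F|-4\nu+2$ steps.

The difference of the two rows of a step is a nonzero vector with entries $0,\pm1$, and its inner product with $x$ is an integer. Since all edges of $F$ are nonintegral, it has at least two nonzero entries. Each corresponding edge has an end in $X'-X$. Assign these ends to the step. As $t(X)=t(X')$, Lemma 2.2 shows that $X'-X$ meets no core.

We check that no end is assigned to two steps $X\subset X'$ and $Y\subset Y'$.

* If the steps belong to one group, then $X'-X$ and $Y'-Y$ are disjoint.
* Suppose their traces differ and the two differences meet. By laminarity we may assume $Y'\subseteq X'$, so $t(Y')\subsetneq t(X)$. Then $Y'$ meets $X$ and does not contain it. Hence $Y'\subseteq X$, a contradiction.
* Suppose they have the same trace and different types. Then the edge enters one of two nested sets and leaves the other, which is impossible.

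So at least $2|F|-8\nu+4$ of the $2|F|$ ends lie outside the cores. □

The next lemma is the rounding of [12, 9], in deterministic form and for general $f$.

**Lemma 3.4.** *From any feasible $x$ one can find, in polynomial time, an integral solution of cost at most $\sum_e c_e(2x_e-\gamma(x_e))$.*

**Proof:** Write $x=\lfloor x\rfloor+s$. Apply Lemma 2.1 to $f$ with bounds $\lfloor x\rfloor$ and $\lceil x\rceil$. Both resulting polytopes contain $x$.

Optimizing over the first, we find a $0/1$ vector $a$ such that $\lfloor x\rfloor+a$ lies in it and
$$\sum_e c_e(1-s_e)a_e\le\sum_e c_e(1-s_e)s_e .$$
Optimizing over the second, we find a $0/1$ vector $b$ such that $\lfloor x\rfloor+b$ lies in it and
$$\sum_e c_e(1-a_e)b_e\le\sum_e c_e(1-a_e)s_e .$$
The vector $\lfloor x\rfloor+\max\{a,b\}$ is feasible. Its cost exceeds $c\cdot\lfloor x\rfloor$ by
$$\sum_e c_e\big(a_e+(1-a_e)b_e\big)\le\sum_e c_e\big(s_e+(1-s_e)a_e\big)\le\sum_e c_e(2s_e-s_e^2).$$
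Finally, $\lfloor x_e\rfloor+2s_e-s_e^2=2x_e-\gamma(x_e)$. □

**Proof of Theorem 3.1:** We have $\gamma(s)\ge s/4$ for integral $s$. Since $(p-1/8)^2\ge0$ for every $p$, we also have $\gamma(s)\ge s/4-1/64$ for all $s\ge 0$.

For each core $C$, take the member that attains its requirement, and let $A_C$ be the set of edges entering that member. Every edge of $A_C$ has an end in $C$, and $x(A_C)\ge f_{\rm core}$. The cores are disjoint, so an edge lies in at most two sets $A_C$. Lemma 3.3 now gives
$$2\sum_e\gamma(x_e)\ \ge\ \sum_C\sum_{e\in A_C}\gamma(x_e)\ \ge\ \frac{\nu f_{\rm core}}4-\frac{8\nu}{64}\ \ge\ \frac{\nu f_{\rm core}}8 .$$
For the second assertion, apply Lemma 3.4 to an optimal extreme point. □

## 4 The Additive Bound

This section makes no assumption on the costs or on $f_{\rm core}$. Let $c_{\max}$ be the largest cost of an edge with $l_e<u_e$, or $0$ if there is no such edge.

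**Theorem 4.1.** *For every feasible instance, an integral solution of cost at most $\mathrm{LP}+4\nu f_{\max}c_{\max}$ can be found in polynomial time.*

The algorithm solves a relaxation of (LP) exactly and then repairs the two halves.

A *collar* is a pair $P=(S,\hat S)$ of members with $S\subseteq\hat S$ and $t(S)=t(\hat S)$. We call this common set the trace of $P$. An edge entering $S$ is *short* for $P$ if its tail lies in $\hat S$, and *long* otherwise. The relaxation treats long edges as if they had been bought to capacity:
$$(LP')\qquad\min\{\,c\cdot z:\ z(\mathrm{short}(P))+u(\mathrm{long}(P))\ge f(S)\ \text{ for all collars }P=(S,\hat S),\quad l\le z\le u\,\}.$$
Every solution of (LP) is a solution of (LP′). We will show that (LP′) is integral and that its solutions are cheap to repair. Both proofs use the following form of the uncrossing argument of [1].

**Lemma 4.2.** *Let $B$ be a bounded box, let $\mathcal P$ be a family of subsets of a finite set, and let $\sigma_P$ be an affine function for each $P\in\mathcal P$. Suppose certain pairs $P,Q\in\mathcal P$ are called linked, and that for each linked pair, $P\cap Q$ and $P\cup Q$ lie in $\mathcal P$ and*
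$$\sigma_P+\sigma_Q\ge\sigma_{P\cap Q}+\sigma_{P\cup Q}\quad\text{on }B.$$
*If the program $\min\{w\cdot z: z\in B,\ \sigma_P(z)\ge0\ (P\in\mathcal P)\}$ is feasible, then it has the same value when $\mathcal P$ is replaced by some subfamily in which linked sets are nested.*

**Proof:** By LP duality the value is the maximum over $y\ge0$ of
$$\phi(y)=\min_{z\in B}\Big(w\cdot z-\sum_Py_P\sigma_P(z)\Big).$$
Among the maximizers with some fixed sum $\sum_P y_P$, choose one that maximizes $\sum_Py_P|P|^2$.

Suppose its support contains linked sets $P,Q$ that are not nested. Move a small weight from $P$ and $Q$ to $P\cap Q$ and $P\cup Q$. This does not decrease $\phi$, and it increases $\sum_Py_P|P|^2$, a contradiction.

So linked sets in the support are nested. The program restricted to the support is a relaxation, and its value is at least $\phi(y)$. □

### Integrality of the relaxation

Regard a collar as a subset of two copies of $V$, so that inclusion, intersection and union act on both components. Call two collars *linked* if their traces intersect and do not together cover $W$. The intersection and union of linked collars are again collars.

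The slack of the constraint for $P=(S,\hat S)$ is
$$\sigma_P(z)=\rho_z(S)+(u-z)(\mathrm{long}(P))-f(S).$$
An edge that is long for $P\cap Q$ or for $P\cup Q$ is long for $P$ or for $Q$. An edge that is long for both $P\cap Q$ and $P\cup Q$ is long for both $P$ and $Q$. Since $0\le z\le u$ on the box, each of the three terms of $\sigma_P$ satisfies the inequality required by Lemma 4.2.

**Lemma 4.3.** *Let $\mathcal L$ be a family of collars in which linked collars are nested. The $0/1$ matrix that records which edges are short for which collars of $\mathcal L$ is totally unimodular.*

**Proof:** We build a directed forest with one arc per collar, in which the collars having a given short edge form a directed path. The matrix is then a network matrix, so it is totally unimodular [16]. All collars below belong to $\mathcal L$.

Any two traces of $\mathcal L$ are nested, are disjoint, or cover $W$. So among the bipartitions $\{U,W-U\}$ given by these traces, the sides avoiding $r$ form a laminar family. Let $\mathcal T$ be the tree of this family, with $W$ as its root. Its edges correspond one-to-one to the bipartitions. For a trace $U$, let $\mathrm{in}(U)$ be the end of its tree edge on the side of $U$, and let $\mathrm{out}(U)$ be the other end.

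The collars of trace $U$ form a chain. Make a new directed path $\Pi_U$ with one arc for each of them, ordered from largest to smallest. Say that $U$ *extends outward* if some edge is short both for a collar of trace $U$ and for a collar of strictly larger trace. Define *extends inward* in the same way, with a strictly smaller trace.

Now discard the edges of $\mathcal T$ and keep its nodes. If $U$ extends outward, identify the first node of $\Pi_U$ with $\mathrm{out}(U)$. If $U$ extends inward, identify the last node of $\Pi_U$ with $\mathrm{in}(U)$.

*Claim 1. The resulting graph is a forest.*

A cycle can arise only if, for some $U$, both $\Pi_U$ and $\Pi_{W-U}$ are attached at both ends. So it suffices to show that if $U$ extends outward, then $W-U$ does not extend inward.

Suppose both happen. Let $e$ be short for $(S,\hat S)$ of trace $U$ and for $(S',\hat S')$ of strictly larger trace. Let $e'$ be short for $(R,\hat R)$ of trace $W-U$ and for $(R',\hat R')$ of strictly smaller trace.

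The traces of $R$ and $S'$ intersect and cover $W$, so Lemma 2.3(ii) gives $R\cup S'=V$. The tail of $e$ is outside $S'$, so it lies in $R$. It also lies in $\hat S$. A second application of Lemma 2.3(ii) gives $R\cup\hat S=V$.

The tail of $e'$ is outside $R$, so it lies in $\hat S$. It also lies in $\hat R'$. But the traces of $\hat S$ and $\hat R'$ are disjoint and do not cover $W$. This contradicts Lemma 2.3(i).

*Claim 2. For each edge $e$, the collars for which $e$ is short form a directed path.*

Take two such collars. Their inner sets both contain the head of $e$ and both avoid its tail. The intersection and union of these sets are therefore members, so the collars are linked. Hence the collars for which $e$ is short form a chain. By the definition of short edges, $e$ is also short for every collar that lies between two collars of this chain.

Let $P_1=(S_1,\hat S_1)\subset P_2=(S_2,\hat S_2)$ be consecutive in the chain, with traces $U_1\subseteq U_2$. No collar lies strictly between them. If $U_1=U_2$, then $P_1$ immediately follows $P_2$ on $\Pi_{U_1}$.

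Suppose $U_1\subsetneq U_2$. A collar whose trace lies between $U_1$ and $U_2$ is linked with both $P_1$ and $P_2$, so it is nested with both. It follows that $P_1$ is the first arc of $\Pi_{U_1}$, that $P_2$ is the last arc of $\Pi_{U_2}$, and that no trace lies strictly between $U_1$ and $U_2$.

Nor is there a collar $(R,\hat R)$ with $U_1\subsetneq W-t(R)\subsetneq U_2$. For such a collar, Lemma 2.3 would give $R\cup S_2=V$ and $R\cap\hat S_1=\emptyset$. This is impossible, because the tail of $e$ lies in $\hat S_1-S_2$.

Thus no edge of $\mathcal T$ lies between those of $U_1$ and $U_2$, and $\mathrm{in}(U_2)=\mathrm{out}(U_1)$. The edge $e$ shows that $U_2$ extends inward and $U_1$ extends outward. So both paths are attached at this node, and $P_1$ immediately follows $P_2$. □

**Lemma 4.4.** *All extreme points of (LP′) are integral, and an optimal one can be found in polynomial time.*

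**Proof:** Let $w$ be any integral objective. By Lemmas 4.2 and 4.3, its minimum over (LP′) equals its minimum over a totally unimodular system with integral right-hand sides and bounds. So the minimum is an integer. A rational polytope on which every integral objective has an integral minimum is integral [1].

For separation, fix distinct $a,b\in W$. The collars whose trace contains $b$ and avoids $a$ form a ring family on two copies of $V$. It is described by the given ring family on each copy, together with the conditions $S\subseteq\hat S$ and $\hat S\cap W\subseteq S$. For $z$ in the box, $\sigma_P(z)$ is submodular on this family. Minimizing it for all $a,b$ separates (LP′), and the ellipsoid method finds an optimal extreme point [7]. □

### Repairing the two halves

**Lemma 4.5.** *Let $z$ be an integral solution of (LP′). For $i=0,1$, the program*
$$\min\{\,c\cdot q:\ \rho_q(S)\ge f(S)-\rho_z(S)\ \ (S\in\mathcal C_i),\quad 0\le q\le u-z\,\}$$
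*has value at most $(2\nu-1)f_{\max}c_{\max}$.*

**Proof:** The vector $q=u-z$ is feasible. Apply Lemma 4.2, calling two sets linked when they cross. It then suffices to satisfy the constraints of a cross-free subfamily of $\mathcal C_i$ at the stated cost. The sides of its sets that avoid $r$ form a laminar family. So there are at most $2\nu-1$ traces, and the sets of one trace form a chain.

Consider one chain, and let $\hat S$ be its largest member. For every $S$ in the chain, $(S,\hat S)$ is a collar. Its constraint in (LP′) gives
$$f(S)-\rho_z(S)\le\min\big\{f_{\max},\ (u-z)(\mathrm{long}(S,\hat S))\big\}.\tag{1}$$

List $u_e-z_e$ copies of each edge $e$ entering $\hat S$. Sort the copies by the smallest set of the chain that contains their head, smaller sets first. For every $S$ in the chain, the copies of the long edges of $(S,\hat S)$ form an initial segment of this list. Take the first $f_{\max}$ copies, or all of them if there are fewer. By (1) they satisfy every constraint of the chain, and they cost at most $f_{\max}c_{\max}$.

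Let $q$ be the coordinatewise maximum of the vectors chosen for the chains. Then $q\le u-z$, and $q$ has the required cost. □

**Proof of Theorem 4.1:** Use Lemma 4.4 to find an integral optimum $z$ of (LP′). Then $c\cdot z\le\mathrm{LP}$. The function $f-\rho_z$ is integral and crossing supermodular. So by Lemma 2.1 we can find integral optima $q^0,q^1$ of the two programs in Lemma 4.5. The vector $z+\max\{q^0,q^1\}$ is feasible for (LP) and has the stated cost. □

## 5 Approximation Ratios

**Theorem 5.1.** *Suppose $f_{\rm core}\ge1$ and all costs lie in $[1,M]$. Put $\lambda=64Mf_{\max}/f_{\rm core}$. An integral solution of cost at most*
$$\Big(2-\frac1{\lambda+1}\Big)\,\mathrm{LP}$$
*can be found in polynomial time.*

**Proof:** Let $D=\nu f_{\rm core}/16$. Theorem 4.1 gives a solution of cost at most $\mathrm{LP}+\lambda D$. Theorem 3.1 gives one of cost at most $2\,\mathrm{LP}-D$. The cheaper of the two costs at most
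$$\frac{(\mathrm{LP}+\lambda D)+\lambda(2\,\mathrm{LP}-D)}{\lambda+1}=\frac{2\lambda+1}{\lambda+1}\,\mathrm{LP}.\qquad\square$$

For a constant requirement $f\equiv k$, with arbitrary edge bounds, this ratio does not depend on $k$.

**Corollary 5.2.** *Suppose $f\le1$ and all costs lie in $\{0\}\cup[1,M]$. An integral solution of cost at most $\big(2-\frac1{64M+1}\big)\mathrm{LP}$ can be found in polynomial time.*

**Proof:** Delete the edges with $u_e=0$. Fix each edge with $l_e\ge1$ at $l_e$, and fix each remaining edge of cost 0 at 1. The fixed edges cost $c\cdot l$.

Keep only the members with $f(S)=1$ that no fixed edge enters. If two of them cross, their intersection and union have $f$-values summing to at least 2, so both have value 1. No fixed edge enters either of them. Hence the kept members form a crossing family, and its ring families can be computed by submodular minimization.

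If this family is empty we are done. Otherwise the remaining instance has $f_{\rm core}=f_{\max}=1$, costs in $[1,M]$, and LP value at most $\mathrm{LP}-c\cdot l$. Apply Theorem 5.1. □

To make a $(k-1)$-edge connected digraph $H$ into a $k$-edge connected one, take $f(S)=k-\rho_H(S)$. Then $f\le1$, so Corollary 5.2 applies for every $k$. It applies in the same way to the internal and hypergraph augmentation problems of [5, Section 2], when the connectivity is to be raised by one.

With arbitrary costs, the additive bound gives the following.

**Corollary 5.3.** *Instances in which $\nu f_{\max}$ is bounded by a constant have a polynomial time approximation scheme.*

**Proof:** Given $\varepsilon>0$, let $j=\lceil4\nu f_{\max}/\varepsilon\rceil$. View an optimal solution as $l$ plus extra copies of edges. If there are at most $j$ extra copies, enumeration finds it.

Otherwise guess the $j$ most expensive extra copies and add them to $l$. Then set $u_e=l_e$ for every edge that costs more than the cheapest guessed copy. The optimal solution stays feasible, $\nu$ is unchanged, and now $c_{\max}\le\mathrm{OPT}/j$. Theorem 4.1 returns a solution of cost at most $(1+\varepsilon)\mathrm{OPT}$. □

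## 6 Tight Example

**Proposition 6.1.** *There are instances with $f\equiv1$, unit costs and arbitrarily large $\nu$ in which $\mathrm{OPT}=\mathrm{LP}+\nu/6$ and the optimal extreme point has $\|x\|_2^2=5\nu/12$. Hence the dependence on $\nu$ in Theorems 3.1 and 4.1 is best possible up to constant factors.*

**Proof:** A module has vertices $a,b,b',p,q$ and five edges of capacity 1:
$$ab,\quad aq,\quad pb',\quad rb',\quad rb .$$
Its $\mathcal O$-sets are $\{a\}$ and $\{a,b,p\}$. Its $\mathcal I$-sets are $\{b'\}$, $\{a,b,b',p,q\}$ and $\{b\}$. Take any number of disjoint modules with the common root $r$. The listed sets form a laminar family, so the corresponding members are cross-free.

In the order listed, the five constraints of a module involve the five pairs of cyclically consecutive edges. So the module is a vertex cover problem on a 5-cycle. Its unique fractional optimum gives every edge the value $1/2$ and costs $5/2$, while its integral optimum costs 3. Its cores are $\{a\}$, $\{b\}$ and $\{b'\}$. Summing over the modules gives the result. □
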